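# Regularization of Linear Copositive Programming problems over a fixed semialgebraic cone requires at least cubic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feasible Linear Copositive Programming problem with matrices of order $k$ can be regularized by replacing the copositive cone with one of its faces. This face has dimension $O(k^2)$, but it depends on the data through the immobile indices. We estimate the cost of removing this dependence. We consider exact conic descriptions of the feasible set, with any number of auxiliary variables, in which every minimizer of every linear objective has a Lagrange multiplier. If one semialgebraic cone provides such descriptions for all feasible problems of order $k$ with isolated immobile indices, then its dimension is $\Omega(k^3)$. The same holds for semialgebraic families of cones with $o(k^2)$ real parameters. In particular, restoring the Slater condition within Copositive Programming can require order $\Omega(k^{3/2})$. Order $O(k)$ suffices for all feasible problems with at most $m$ immobile indices if and only if $m=O(k)$. On our examples the cubic bound is attained within a factor of 24, while for general problems our upper bound is $O(k^4)$. Semialgebraicity is essential: without it, one closed convex cone of dimension $O(k^2)$ serves all feasible problems of order $k$.

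**KEYWORDS**
Copositive Programming, immobile index, regularization, Slater condition, cone lift, extension complexity.

**Abbreviations:** LCP (Linear Copositive Programming), SDP (Semidefinite Programming), KKT (Karush-Kuhn-Tucker)

**AMS CLASSIFICATION**
90C25, 90C34, 90C46

## 1. Introduction

Many hard quadratic and combinatorial problems can be written as linear problems over the cone of copositive matrices

$$\mathcal C_k:=\{D\in\mathcal S(k):\ t^TDt\ge0\ \ \forall t\in\mathbb R^k_+\},$$

where $\mathcal S(k)$ is the space of symmetric $k\times k$ matrices; see [1]. A Linear Copositive Programming (LCP) problem of order $k$ has the form

$$\min_{x\in\mathbb R^n}c^Tx\quad\text{s.t.}\quad \mathcal A(x):=A_0+\sum_{i=1}^nx_iA_i\in\mathcal C_k. \tag{1}$$

Under the Slater condition, every minimizer has a Karush-Kuhn-Tucker (KKT) multiplier [2]. For a feasible problem, this condition fails exactly when there are *immobile indices*: points $t$ of the unit simplex with $t^T\mathcal A(x)t=0$ for all feasible $x$. Assuming that these points are isolated, Kostyukova and Tchemisova [3] replaced $\mathcal C_k$ with an explicit face $\mathcal K$, over which multipliers do exist. The assumption was later removed [4], and $\mathcal K$ was identified [5,6] with the minimal face of Borwein and Wolkowicz [7].

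This outcome differs from that in Semidefinite Programming (SDP). A face of the semidefinite cone is a smaller semidefinite cone, so a regularized SDP problem is posed over a standard cone, and all its data stay in the affine map. The cone $\mathcal K$, in contrast, is built from the coordinates of the immobile indices. We ask whether the regularization of [3] can be improved so that the cone is chosen in advance and still has dimension $O(k^2)$. We allow cones unrelated to $\mathcal C_k$ and any number of auxiliary variables. The feasible set must be described exactly, and multipliers must exist at all minimizers of all linear objectives. We call such descriptions *regular formulations*.

For $k\ge20$ and $h=\lfloor k/10\rfloor$, we prove the following.

1. Suppose that a semialgebraic family of cones in $\mathbb R^d$ with $s$ real parameters gives regular formulations of all feasible problems (1) with isolated immobile indices. Then $d^2\ge h^4(h^2-s)$. Thus a single cone needs $d\ge h^3$. A family with $d=o(k^3)$ needs $\Omega(k^2)$ parameters, which is the order of the number used by the faces $\mathcal K$.
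2. Some problems with rational data and isolated immobile indices have no strictly feasible copositive formulation of order less than $h^{3/2}$. Order $O(k)$ suffices for all feasible problems with at most $m$ immobile indices exactly when $m=O(k)$.
3. One semialgebraic cone of dimension $O(k^4)$ restores the Slater condition for all feasible problems (1). Without semialgebraicity, dimension $O(k^2)$ is enough.

The closest earlier work on the general question is by Gouveia, Parrilo and Thomas [8]. They showed that a strictly feasible lift of a convex body yields a cone factorization of its slack operator. They removed strict feasibility for *nice* cones and left the general case unsettled. The copositive cone is not facially exposed [9] and hence not nice [10], but this fact gives no size estimate. Our examples show that for copositive cones strict feasibility cannot be dropped, even if the order may grow by a constant factor. They also show that every nice semialgebraic cone lifting $\mathcal C_k$ has dimension $\Omega(k^3)$.

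The proof builds on the parameter counts for generic polygons of Fiorini, Rothvoß and Tiwary [11]; see also [12,13]. Such a count alone is too weak here, since our examples have only $O(k^2)$ parameters. We place $\Theta(k^2)$ copies of the same polygon in one LCP problem and prove that each copy must be paid for separately. For orthants, this follows from the additivity of nonnegative rank over diagonal blocks. The new point is that it holds for every semialgebraic cone. Encoding discrete choices by linear and complementarity equations is familiar from Burer's work [14], and our cone of dimension $O(k^2)$ uses the idea of Assouad's snowflake embeddings [15].

Section 2 gives the definitions and the properties of immobile indices that we need. The examples are constructed in Section 3, and the lower bound is proved in Section 4. Section 5 deals with upper bounds, and Section 6 states what remains open.

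## 2. Conic formulations of the LCP problem. Properties of immobile indices

We write $A\bullet B:=\operatorname{trace}(AB)$ and $\bar k:=k(k+1)/2$. Norms are Euclidean (Frobenius for matrices). The vectors $e_i$ form the standard basis, $e$ is their sum, and $T:=\{t\in\mathbb R^k_+:e^Tt=1\}$. The feasible set $X$ of (1) is assumed nonempty, and $T^*\subset T$ denotes the set of immobile indices. The Isolation Assumption of [3] is equivalent to $|T^*|<\infty$.

**Definition 2.1.** Let $Q\subset\mathbb R^d$ be a closed convex cone with dual cone $Q^*$. A *$Q$-formulation* of $X$ with $\nu$ auxiliary variables is an affine map $\mathcal B:\operatorname{aff}X\times\mathbb R^\nu\to\mathbb R^d$ such that

$$X=\{x\in\operatorname{aff}X:\ \mathcal B(x,\xi)\in Q\text{ for some }\xi\in\mathbb R^\nu\}.$$

It is *strictly feasible* if its image meets $\operatorname{int}Q$. It is *regular* if, for every affine function $\ell$ whose minimum over $X$ is attained and equals zero, there is $Y\in Q^*$ with

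$$Y^T\mathcal B(x,\xi)=\ell(x)\quad\text{for all }(x,\xi). \tag{2}$$

For $\ell(x)=c^T(x-x^0)$, identity (2) is the KKT condition at the minimizer $x^0$. By conic duality [16], strictly feasible formulations are regular. A lower bound for regular formulations therefore covers the Slater condition and every weaker constraint qualification that guarantees KKT multipliers.

A *semialgebraic family with $s$ parameters* is a family of closed convex cones $Q_\eta\subset\mathbb R^d$, with $\eta$ ranging over a subset of $\mathbb R^s$, such that $\{(\eta,b):b\in Q_\eta\}$ is semialgebraic. Its description may have arbitrary degrees and real coefficients. The case $s=0$ is that of a single cone.

Fix a point $\bar x$ in the relative interior of $X$ and put $\bar A:=\mathcal A(\bar x)$. The faces

$$F(D):=\{A\in\mathcal C_k:\ D-\varepsilon A\in\mathcal C_k\text{ for some }\varepsilon>0\},\qquad D\in\mathcal C_k,$$

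form a semialgebraic family with $d=s=\bar k$. The map $\mathcal A$ is an $F(\bar A)$-formulation of $X$. It is strictly feasible in the span of this face, and hence regular. This is the regularization studied in [3,5–7].

A cone $Q$ is *nice* if $F^*=Q^*+F^\perp$ for each of its faces $F$. The next statement is a variant of [8, Corollary 2.6].

**Proposition 2.2.** *Let $X$ have nonempty interior and let $Q$ be nice. If $X$ has a $Q$-formulation with $\nu$ auxiliary variables, then it has a regular one with at most $\nu$ auxiliary variables.*

**Proof.** Let $F$ be the smallest face of $Q$ containing $Q\cap\operatorname{im}\mathcal B$. Then $\operatorname{im}\mathcal B$ meets the relative interior of $F$. The affine space $\mathcal B^{-1}(\operatorname{span}F)$ projects onto $\mathbb R^n$, so it can be parametrized by $x$ and at most $\nu$ further variables. The restriction of $\mathcal B$ to this space is a $Q$-formulation, and also a strictly feasible $F$-formulation in $\operatorname{span}F$. Hence (2) holds with some $Y\in F^*=Q^*+F^\perp$. The component in $F^\perp$ can be dropped. $\square$

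A *zero* of $D\in\mathcal C_k$ is a vector $t\in T$ with $t^TDt=0$. Since it minimizes the form over the orthant, it satisfies $Dt\ge0$, with equality on its support.

**Lemma 2.3.** *Let $D\in\mathcal C_k$ have finitely many zeros, and let $\mathcal N$ consist of the origin and the rays through them. There is $\gamma>0$ such that $u^TDu\ge\gamma\operatorname{dist}(u,\mathcal N)^2$ for all $u\ge0$.*

**Proof.** By homogeneity, we may take $u\in T$. For a zero $t$, choose $\varepsilon>0$ smaller than its positive coordinates and than its distances to the other zeros. If $0<\|u-t\|\le\varepsilon$, then $u=(1-\sigma)t+\sigma u'$, where $\sigma=\|u-t\|/\varepsilon$, $u'\in T$ and $\|u'-t\|=\varepsilon$. From $Dt\ge0$ we get $u^TDu\ge\sigma^2u'^TDu'$. By compactness, the last factor is bounded away from zero. Outside these neighbourhoods of the zeros, $u^TDu$ itself is bounded away from zero. $\square$

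A zero is *minimal* if no zero has a strictly smaller support. Call $u\in T$ *free* if its support does not contain the support of a zero. The family $\mathcal Z(D)$ of *test matrices* of $D$ consists of

$$uu^T\ \ (u\text{ free}),\qquad \tfrac12(e_pt^T+te_p^T)\ \ (t\text{ a minimal zero},\ (Dt)_p>0).$$

The following facts are essentially known [5,17]. We prove them in the form used in Section 5.

**Lemma 2.4.**

*(i) If $t$ is a minimal zero of $D$ with support $S$, then the principal submatrix $H:=(D+ee^T)_S$ is nonsingular and $Ht_S=e_S$.*

*(ii) The set $\mathcal Z(D)$ is compact, it is nonempty for $D\ne0$, and $D\bullet Z>0$ for all $Z\in\mathcal Z(D)$.*

*(iii) $T^*$ is the set of zeros of $\bar A$, and*

$$X=\{x\in\operatorname{aff}X:\ \mathcal A(x)\bullet Z\ge0\ \ \forall Z\in\mathcal Z(\bar A)\}.$$

**Proof.** (i) Since $t_S$ is an interior minimizer, $D_S$ is positive semidefinite and $D_St_S=0$. Thus $Ht_S=e_S$. If $Hv=0$ with $v\neq0$, then $D_Sv=0$ and $e_S^Tv=0$. Moving from $t$ along $v$ then produces a zero with a smaller support, a contradiction.

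(ii) By (i), there are finitely many minimal zeros. The free vectors form a union of faces of $T$ containing no zero. This gives compactness and positivity. If $D_{ii}>0$, then $e_i$ is free. If $D\ne0$ has zero diagonal, then every $e_i$ is a minimal zero and some $D_{pi}$ is positive.

(iii) An affine function that is nonnegative on $X$ and vanishes at $\bar x$ vanishes on $\operatorname{aff}X$. This proves the claim about $T^*$, and hence the inclusion of $X$ in the right-hand side. Conversely, let $x$ belong to the right-hand side. The same observation handles the pairs with $(\bar At)_p=0$, so $\mathcal A(x)t\ge0$ for every minimal zero $t$ of $\bar A$. By repeatedly subtracting multiples of minimal zeros, any $v\ge0$ can be written as $u+z$, where $u$ is zero or a positive multiple of a free vector, and $z$ is a nonnegative combination of minimal zeros. Then

$$v^T\mathcal A(x)v=u^T\mathcal A(x)u+(2u+z)^T\mathcal A(x)z\ge0.\qquad\square$$

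## 3. A family of LCP problems with isolated immobile indices

Fix integers $2\le r\le h$ and $k\ge10h$. Let $\Theta$ be the open set of arrays $\theta=(\theta_{ij})_{i,j=1}^r$ with pairwise distinct positive entries, which we call *nodes*. Identify $\mathbb R^3$ with the polynomials of degree at most two, and put

$$P(\theta):=\{\pi\in\mathbb R^3:\ \pi(\theta_{ij})\ge0\ \ \forall i,j\},\qquad X(\theta):=P(\theta)^{h^2}.$$

Thus $X(\theta)$ is a pointed polyhedral cone with nonempty interior in $\mathbb R^n$, where $n=3h^2$. A point $x\in\mathbb R^n$ is a list of polynomials

$$x_{pl}(\tau)=x_{pl0}+x_{pl1}\tau+x_{pl2}\tau^2,\qquad p,l=1,\dots,h.$$

We split the index vector as $t=(u,z)$, where

$$u=(a,b,w^1,\bar w^1,w^2,\bar w^2,y^0,y^1,y^2),\qquad a,b,w^g,\bar w^g\in\mathbb R^r,\quad y^g\in\mathbb R^h.$$

The vector $z$ has $k-6r-3h\ge h$ coordinates. For $g=1,2$, let $V_g$ be the matrix with entry $(\theta_{ij})^g$ in row $j$ and column $i$. With the notation $[v,v']:=\sum_{i\ne j}v_iv'_j$, define

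$$\begin{aligned}f(u):={}&(e^Ta-e^Tb)^2+(e^Ta-e^Ty^0)^2+[a,a]+[b,b]+[y^0,y^0]\\&+\sum_{g=1}^2\Big(\|w^g+\bar w^g-V_ga\|^2+(e^Tw^g-e^Ty^g)^2+[b,w^g]+b^T\bar w^g+[y^0,y^g]\Big).\end{aligned}$$

Put $\varphi(x):=\sum_{p,l,i,j}x_{pl}(\theta_{ij})$. For $\mu>0$, define a linear matrix function $\mathcal A$ by

$$t^T\mathcal A(x)t:=\mu\varphi(x)\big(f(u)+\|z\|^2\big)+\sum_{p,l=1}^h\sum_{g=0}^2x_{plg}\,z_p\,y^g_l. \tag{3}$$

**Proposition 3.1.** *Let $\theta\in\Theta$. For all sufficiently large $\mu$, problem (1) with data (3) has feasible set $X(\theta)$ and exactly $r^2h$ immobile indices.*

**Proof.** Every term of $f$ is nonnegative on the orthant. Let $u\ge0$ and $f(u)=0$. If $e^Ta=0$, the squared terms force $u=0$. Otherwise, scale $u$ so that $e^Ta=1$. The first line of $f$ gives $a=e_i$, $b=e_j$ and $y^0=e_l$ for some $i,j,l$. The second line then gives

$$w^g=(\theta_{ij})^ge_j,\qquad \bar w^g=V_ge_i-w^g,\qquad y^g=(\theta_{ij})^ge_l,\qquad g=1,2.$$

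Conversely, each triple $(i,j,l)$ defines in this way a vector $u^{ijl}\ge0$ with $f(u^{ijl})=0$. Hence the zero set $\mathcal N$ of $f$ in the orthant consists of $r^2h$ rays.

For every $x$, the form (3) vanishes at $(u^{ijl},0)$, and its derivative there with respect to $z_p$ equals $x_{pl}(\theta_{ij})$. If $\mathcal A(x)$ is copositive, all these derivatives are nonnegative, so $x\in X(\theta)$.

Now let $x\in X(\theta)$ and $t\ge0$. In the last sum of (3), the coefficient of each $z_p$ is a linear function of $u$ that is nonnegative on $\mathcal N$. By the Cauchy–Schwarz inequality and Lemma 2.3, this sum is at least

$$-\|x\|\,\|z\|\operatorname{dist}(u,\mathcal N)\ \ge\ -\frac{\|x\|}{2\sqrt\gamma}\big(f(u)+\|z\|^2\big).$$

There are at least three nodes, so $\varphi(x)\ge\gamma'\|x\|$ on $X(\theta)$ for some $\gamma'>0$. For large $\mu$, we obtain

$$t^T\mathcal A(x)t\ge\tfrac12\mu\varphi(x)\big(f(u)+\|z\|^2\big).$$

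Thus $x$ is feasible. If $x\ne0$, the zeros of $\mathcal A(x)$ are exactly the normalized vectors $(u^{ijl},0)$. $\square$

Notice that the data (3) are rational when $\theta$ and $\mu$ are rational.

## 4. Lower bounds for regular formulations

In this section we put $M:=r^2$ and $R:=h^2$. We renumber the nodes as $\theta_1,\dots,\theta_M$ and the polynomials as $x_1,\dots,x_R$. The contributions of the $R$ copies of $P(\theta)$ will be added up by the following lemma.

**Lemma 4.1.** *Let $U_1,\dots,U_R\subset\mathbb R^q$ and $W_1,\dots,W_R\subset\mathbb R^d$ be subspaces. Suppose that $L$ bilinear forms on $\mathbb R^q\times\mathbb R^d$ vanish on $U_\rho\times W_{\rho'}$ for all $\rho\ne\rho'$, and that their restrictions to each $U_\rho\times W_\rho$ are linearly independent. Then $qd\ge R^2L$.*

**Proof.** Let $U^0_\rho$ consist of the vectors of $U_\rho$ that are orthogonal to $W_\rho$ under all the forms. Define $W^0_\rho$ symmetrically, and choose complements $U'_\rho$ and $W'_\rho$ of these subspaces in $U_\rho$ and $W_\rho$. The forms remain independent on $U'_\rho\times W'_\rho$, so $\dim U'_\rho\cdot\dim W'_\rho\ge L$.

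Suppose that $\sum_\rho\lambda_\rho=0$ with $\lambda_\rho\in U'_\rho$. Pairing this sum with $W_\rho$ shows that $\lambda_\rho\in U^0_\rho$, and hence $\lambda_\rho=0$. Thus the sum of the $U'_\rho$ is direct, and likewise that of the $W'_\rho$. By the Cauchy–Schwarz inequality,

$$qd\ge\Big(\sum_\rho\dim U'_\rho\Big)\Big(\sum_\rho\dim W'_\rho\Big)\ge R^2L.\qquad\square$$

Besides the Tarski–Seidenberg theorem, we use three standard facts [18]:

- a semialgebraic set-valued map with nonempty values has a semialgebraic selection;
- a semialgebraic map on a nonempty open set is $C^1$ on a nonempty open subset;
- a semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

**Theorem 4.2.** *Let $\{Q_\eta\}$ be a semialgebraic family of closed convex cones in $\mathbb R^d$ with $s$ parameters. For all $\theta\in\Theta$ outside an algebraic hypersurface depending on the family, the following holds. If, for some $\eta$, the set $X(\theta)$ has a regular $Q_\eta$-formulation with $\nu$ auxiliary variables, then*

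$$d\cdot\min\{d,\ 3h^2+\nu+1\}\ \ge\ h^4(r^2-s). \tag{4}$$

**Proof.** Let $n\le q\le d$. We read the first $n$ coordinates of $\lambda\in\mathbb R^q$ as polynomials $\pi_1[\lambda],\dots,\pi_R[\lambda]$. A *certificate of width $q$* at $\theta$ consists of a parameter $\eta$, a matrix $B\in\mathbb R^{d\times q}$, and vectors $Y_{\rho j}\in Q_\eta^*$, $\lambda_{\rho j}\in\mathbb R^q$ ($\rho\le R$, $j\le M$) with the following properties:

**(C1)** $Y_{\rho j}^TB\lambda=\pi_\rho[\lambda](\theta_j)$ for all $\lambda\in\mathbb R^q$;

**(C2)** $B\lambda_{\rho j}\in Q_\eta$, the polynomial $\pi_\rho[\lambda_{\rho j}]$ has a simple root at $\theta_j$, and $\pi_{\rho'}[\lambda_{\rho j}]=0$ for $\rho'\ne\rho$.

*Step 1. A regular formulation gives a certificate of width $q\le\min\{d,n+\nu+1\}$.*

Write $\mathcal B(x,\xi)=\hat B(x,\xi,1)$ with $\hat B$ linear. Regularity, applied to $\ell(x)=x_\rho(\theta_j)$, gives $Y_{\rho j}\in Q^*_\eta$ such that

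$$Y_{\rho j}^T\hat B(x,\xi,\sigma)=x_\rho(\theta_j)$$

for $\sigma=1$, and by linearity for all $\sigma$. Since $M\ge3$, it follows that $x=0$ on $\ker\hat B$. Hence $x$ is a surjective linear function on $\mathbb R^{n+\nu+1}/\ker\hat B$. This space has dimension $q=\operatorname{rank}\hat B$. Choose coordinates on it that begin with $x$, and let $B$ be the map induced by $\hat B$. Then (C1) holds.

Let $\theta_{j'}$ be a node adjacent to $\theta_j$ on the real line. The point $x$ with $x_\rho(\tau)=(\tau-\theta_j)(\tau-\theta_{j'})$ and all other polynomials zero belongs to $X(\theta)$. Choose $\xi$ with $\mathcal B(x,\xi)\in Q_\eta$, and let $\lambda_{\rho j}$ be the class of $(x,\xi,1)$. Then (C2) holds.

*Step 2. If the set $\Sigma_q$ of all $\theta$ with a certificate of width $q$ has an interior point, then $qd\ge R^2(M-s)$.*

We may assume that $s<M$. The conditions defining a certificate are semialgebraic. Therefore, on some nonempty open set, a certificate can be chosen as a $C^1$ function of $\theta$. Let $\theta^0$ be a point of this set at which the Jacobian of $\eta(\theta)$ has maximal rank. By the constant rank theorem, the set

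$$\mathcal M:=\{\theta:\ \eta(\theta)=\eta(\theta^0)\}$$

is, near $\theta^0$, a $C^1$ manifold of dimension at least $M-s$. Below, quantities without an argument are evaluated at $\theta^0$. For a vector $\delta$ tangent to $\mathcal M$ at $\theta^0$, define a bilinear form on $\mathbb R^q\times\mathbb R^d$ by

$$C_\delta(\lambda,Y):=Y^T(\partial_\delta B)\lambda.$$

Take $\lambda=\lambda_{\rho j}$ and a pair $(\rho',j')$ such that either $\rho'\ne\rho$ or $(\rho',j')=(\rho,j)$. The cone does not change along $\mathcal M$, so the function

$$\theta\mapsto Y_{\rho'j'}(\theta)^TB\lambda$$

is nonnegative on $\mathcal M$. By (C1) and (C2), it vanishes at $\theta^0$. Consequently,

$$(\partial_\delta Y_{\rho'j'})^TB\lambda=0.$$

Differentiating (C1) along $\delta$, with $\lambda$ held fixed, now gives

$$C_\delta(\lambda_{\rho j},Y_{\rho'j'})=0\quad(\rho'\ne\rho),\qquad C_\delta(\lambda_{\rho j},Y_{\rho j})=\delta_j\,\pi_\rho[\lambda_{\rho j}]'(\theta^0_j). \tag{5}$$

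The last derivative is nonzero because the root is simple.

Let $U_\rho$ be the span of the vectors $\lambda_{\rho j}$, and $W_\rho$ the span of the vectors $Y_{\rho j}$, for $j\le M$. By (5), $C_\delta$ vanishes on $U_\rho\times W_{\rho'}$ for $\rho\ne\rho'$. Also by (5), its restriction to any one product $U_\rho\times W_\rho$ determines $\delta$. Applying Lemma 4.1 to the forms given by $M-s$ independent tangent vectors, we obtain the claim.

*Step 3.* By Step 2, each of the finitely many semialgebraic sets $\Sigma_q$ with $qd<R^2(M-s)$ has empty interior. Their union lies in an algebraic hypersurface. Outside it, Step 1 yields (4). $\square$

For the last part of the next statement, recall the terminology of [8]. A *$Q$-lift* of a polytope represents it as a linear image of an affine slice of $Q$. The *slack matrix* lists the values of the facet inequalities at the vertices. A *$Q$-factorization* writes these values as inner products of vectors in $Q^*$, assigned to facets, with vectors in $Q$, assigned to vertices.

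**Corollary 4.3.** *Let $k\ge20$ and $h=\lfloor k/10\rfloor$.*

*(i) If a semialgebraic family in $\mathbb R^d$ with $s$ parameters gives a regular formulation of every feasible problem (1) of order $k$ with finite $T^*$, then $d^2\ge h^4(h^2-s)$. For a single cone, $d\ge h^3$, and $d\ge h^4/4$ if no auxiliary variables are used.*

*(ii) Some problem of order $k$ with rational data and $h^3$ immobile indices has no regular $\mathcal C_N$-formulation with $N<h^{3/2}$, for any number of auxiliary variables.*

*(iii) If $\mathcal C_k$ has a $Q$-formulation with a nice semialgebraic cone $Q\subset\mathbb R^d$, then $d\ge h^3$.*

*(iv) Some polytope has a $\mathcal C_k$-lift, although its slack matrix has no $\mathcal C_N$-factorization with $N<h^{3/2}$.*

**Proof.** Take $r=h$. Part (i) follows from Proposition 3.1 and Theorem 4.2.

(ii) The finitely many cones $\mathcal C_N$ with $N<h^{3/2}$ are semialgebraic and have dimension less than $h^3$. Choose a rational $\theta$ outside their exceptional hypersurfaces, and a large integer $\mu$.

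(iii) Composing the given formulation with (3), we get a $Q$-formulation of every $X(\theta)$. Apply Proposition 2.2 and Theorem 4.2.

(iv) Take $\theta$ as in (ii) and put $\Pi:=\{x\in X(\theta):\varphi(x)=1\}$. The map (3) is injective because $X(\theta)$ is pointed, so $\Pi$ has a $\mathcal C_k$-lift. Its facet inequalities are $x_\rho(\theta_j)\ge0$. Suppose that matrices $Y_{\rho j}\in\mathcal C_N^*$ and $B_v\in\mathcal C_N$, with $v$ ranging over the vertices, factorize its slack matrix. As in [8], consider the linear space

$$\{(x,B):\ Y_{\rho j}\bullet B=x_\rho(\theta_j)\ \ \forall\rho,j\}.$$

It contains all pairs $(v,B_v)$, so it projects onto $\mathbb R^n$ and can be parametrized by $(x,\xi)$. The map $(x,\xi)\mapsto B$ is then a $\mathcal C_N$-formulation of $X(\theta)$. By the Farkas lemma, each function $\ell$ in Definition 2.1 is a nonnegative combination of the functions $x_\rho(\theta_j)$. Hence the formulation is regular, and (ii) gives $N\ge h^{3/2}$. $\square$

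## 5. Upper bounds: the number of immobile indices and the role of semialgebraicity

We first pack linear inequalities into a copositive constraint.

**Lemma 5.1.** *A strictly feasible system of at most $L\ge1$ affine inequalities is equivalent to a strictly feasible copositive constraint of order $2\lceil\sqrt L\rceil$.*

**Proof.** Arrange the inequalities as $\ell_{ij}\ge0$ with $i,j\le\lceil\sqrt L\rceil$, filling unused places with the constant $1$. Consider the form

$$\sum_{i,j}\ell_{ij}a_ib_j+(e^Ta-e^Tb)^2$$

in $(a,b)$. It equals $\ell_{ij}$ at $(e_i,e_j)$. It is copositive if all $\ell_{ij}\ge0$, and strictly copositive if all $\ell_{ij}>0$. $\square$

For a single cone, Theorem 4.2 gives $d\ge h^2r$, and hence $N\ge h\sqrt r$ for the cone $\mathcal C_N$. Both bounds are of the right order for our examples.

**Proposition 5.2.** *Every set $X(\theta)$ has strictly feasible formulations over the orthant $\mathbb R_+^{24h^2r}$ and over a cone $\mathcal C_N$ with $N\le10h\sqrt r+2$.*

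**Proof.** The cone $P(\theta)^*$ is generated by the vectors $(1,\tau,\tau^2)$, where $\tau$ is a node. A linear change of coordinates and positive scalings turn them into

$$\Big(1,\ \frac{2\tau}{1+\tau^2},\ \frac{1-\tau^2}{1+\tau^2}\Big).$$

These are the vertices of a polygon inscribed in a circle. Kwan, Sauermann and Zhao [13] proved that every such polygon with $M$ vertices is a projection of a polytope with at most $24\sqrt M$ facets.

By Yannakakis' theorem [19], the least possible number of facets is the nonnegative rank of the slack matrix. Up to positive scalings, a base of $P(\theta)$ has the transposed slack matrix. Hence it too is a projection of a polytope with at most $24r$ facets. The cone over this polytope is described, in its span, by a strictly feasible system of at most $24r$ inequalities. Take $h^2$ copies, repeating inequalities if necessary, and apply Lemma 5.1. $\square$

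Let $N(k,m)$ be the least $N$ such that every feasible problem of order $k$ with $|T^*|\le m$ has a strictly feasible copositive formulation of order at most $N$. Auxiliary variables are allowed.

**Theorem 5.3.** *For all $k,m\ge1$,*

$$N(k,m)\le4k+1+2\lceil\sqrt{km}\,\rceil.$$

*For $k\ge20$ and $k\le m\le k^3$,*

$$N(k,m)\ge\tfrac1{90}(k^3m)^{1/4}.$$

*Consequently, for $m=m(k)$, we have $N(k,m)=O(k)$ if and only if $m=O(k)$.*

**Proof.** For the lower bound, take $h=\lfloor k/10\rfloor$ and $r=\min\{h,\lfloor\sqrt{m/h}\rfloor\}$. Then $r\ge2$, $r^2h\le m$, $h\ge k/20$ and $r\ge\sqrt{m/k}/20$. Proposition 3.1 and Theorem 4.2 give $N(k,m)\ge h\sqrt r$, as required.

For the upper bound, we use Lemma 2.4(iii). The test matrices arising from minimal zeros give at most $km$ affine inequalities, all strict at $\bar x$. Lemma 5.1 packs them into one block.

It remains to treat the free vectors of $\bar A$. Let $v^+$ and $v^-$ denote the positive and negative parts of a vector $v$. Since $u^T\bar Au>0$ on the compact set of free vectors, there is $\varepsilon>0$ such that

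$$\sum_i\min\{u_i,(\bar Au)^+_i\}\ge\varepsilon\quad\text{for all free }u.$$

Take index variables $g,u',w,w'\in\mathbb R^k_+$ and $\sigma\ge0$, put $u:=g+u'$, and consider the form

$$u^T\mathcal A(x)u+\|\bar Au-g-w+w'\|^2+(g+w)^Tw'+(e^Tg-\varepsilon e^Tu-\sigma)^2. \tag{6}$$

It has order $4k+1$ and is copositive for $x\in X$. For a free $u$, the choice

$$g=\min\{u,(\bar Au)^+\},\quad u'=u-g,\quad w=(\bar Au)^+-g,\quad w'=(\bar Au)^-,\quad\sigma=e^Tg-\varepsilon$$

makes the last three terms vanish. Hence copositivity of (6) implies $u^T\mathcal A(x)u\ge0$ for all free $u$.

Suppose that (6) vanishes at a nonnegative point for $x=\bar x$. Then $u^T\bar Au=0$, so $u_i(\bar Au)_i=0$ for all $i$. If $g_i>0$, then $w'_i=0$, and both $u_i$ and $(\bar Au)_i$ are positive, which is impossible. Thus $g=0$. It follows that $u=0$, $\sigma=0$ and $w=w'=0$. Therefore (6) is strictly copositive at $\bar x$, and the direct sum of the two blocks is the required formulation.

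The last assertion follows from the two bounds and the monotonicity of $N(k,m)$ in $m$. $\square$

Finally, we construct cones that serve all problems of a given order, with no assumption on $T^*$.

**Theorem 5.4.** *For every $k$, there exist*

*(a) a closed convex cone in a space of dimension $5\bar k+3$, and*

*(b) a semialgebraic closed convex cone in a space of dimension $\bar k^2+2\bar k+3$,*

*over each of which every feasible problem (1) of order $k$ has a strictly feasible formulation without auxiliary variables.*

**Proof.** Let $\mathcal D:=\{D\in\mathcal C_k:\max_{i,j}|D_{ij}|=1\}$. The *type* of $D$ records the supports of its minimal zeros $t$ and, for each of them, the coordinates $p$ with $(Dt)_p>0$. There are finitely many types, and we label them by distinct integers $\iota(D)$. Since $\mathcal C_k$ is closed and pointed, there is a linear function $\varphi_0$ with $\varphi_0(A)\ge\|A\|$ on $\mathcal C_k$.

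If $\bar A=0$, then $\mathcal A$ vanishes on $\operatorname{aff}X$, so $X=\operatorname{aff}X$. A constant map to an interior point of either cone below is then a formulation. Otherwise, we scale $\mathcal A$ so that $\bar A\in\mathcal D$.

Let $D\in\mathcal D$ have the same type as $\bar A$. The two matrices have the same free vectors. Let $t$ and $\bar t$ be their minimal zeros with a common support $S$. Let $G$ and $\bar G$ be the inverses of $(D+ee^T)_S$ and $(\bar A+ee^T)_S$, padded with zeros to order $k$. Lemma 2.4(i) gives

$$t-\bar t=\bar G(\bar A-D)t. \tag{7}$$

(a) For each $\sigma\in[-1,1]$, fix a binary expansion $(\sigma+1)/2=\sum_{j\ge1}b_j2^{-j}$, and define $\chi(\sigma)\in\mathbb R^4$ by

$$\chi_i(\sigma):=\sum_{j\ge0}b_{4j+i}\,4^{-j},\qquad i=1,\dots,4.$$

If the expansions for $\sigma$ and $\sigma'$ first differ at position $4j+i$, then $|\sigma-\sigma'|\le2\cdot16^{-j}$ and $|\chi_i(\sigma)-\chi_i(\sigma')|\ge\frac23\,4^{-j}$. Hence

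$$|\sigma-\sigma'|\le\tfrac92\|\chi(\sigma)-\chi(\sigma')\|^2. \tag{8}$$

Put $\psi(D):=\big(\iota(D),(\chi(D_{ij}))_{i\le j}\big)\in\mathbb R^{4\bar k+1}$. Let $Q$ be the cone of all $(A,\alpha,g,\kappa)\in\mathcal S(k)\times\mathbb R\times\mathbb R^{4\bar k+1}\times\mathbb R$ such that

$$A\bullet Z+\alpha+g^T\psi(D)+\kappa\|\psi(D)\|^2\ge0\qquad\forall D\in\mathcal D,\ \forall Z\in\mathcal Z(D). \tag{9}$$

The coefficients in (9) are uniformly bounded. Therefore a point is interior to $Q$ whenever all its slacks exceed a common positive number. One such point is $(0,1,0,0)$.

Write $\bar\psi:=\psi(\bar A)$ and $\Delta(D):=\|\psi(D)-\bar\psi\|^2$. There is a constant $C$, depending on $\bar A$, such that for every $D\in\mathcal D$ and $Z\in\mathcal Z(D)$, some $\bar Z\in\mathcal Z(\bar A)$ satisfies

$$\|Z-\bar Z\|\le C\Delta(D). \tag{10}$$

For equal types, this follows from (7) and (8). For different types, it holds because $\Delta(D)\ge1$ and all test matrices have norm at most one.

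Put $\kappa(x):=(C+1)\varphi_0(\mathcal A(x))$ and

$$\mathcal B(x):=\big(\mathcal A(x),\ \kappa(x)\|\bar\psi\|^2,\ -2\kappa(x)\bar\psi,\ \kappa(x)\big).$$

At $\mathcal B(x)$, the slack in (9) equals $\mathcal A(x)\bullet Z+\kappa(x)\Delta(D)$. For $x\in X$, inequality (10) shows that it is at least $\mathcal A(x)\bullet\bar Z\ge0$. At $\bar x$, it is bounded away from zero by Lemma 2.4(ii). Conversely, if $x\in\operatorname{aff}X$ and $\mathcal B(x)\in Q$, the inequalities with $D=\bar A$ give $x\in X$ by Lemma 2.4(iii).

(b) Now take $\psi(D):=(\iota(D),D)$, and define $\bar\psi$ and $\Delta$ accordingly. Since (8) is no longer available, we correct the test matrices to first order. For the test matrix $Z$ of $D$ given by a pair $(p,t)$, and for $E\in\mathcal S(k)$, let $Z[E]$ be obtained by replacing $t$ with $t-GEt$. Put $\omega:=1/(1+\|G\|)$. For $Z=uu^T$, put $Z[E]:=Z$ and $\omega:=1$.

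The quantity $\omega A\bullet Z[E]$ is a linear function of the pair $(A,A\otimes E)$, with uniformly bounded coefficients. We add a variable in $\mathcal S(k)\otimes\mathcal S(k)$ and use this linear function in (9) in place of $A\bullet Z$. The resulting cone has the stated ambient dimension. It is semialgebraic because each type is a semialgebraic set on which $t$ and $G$ are rational functions of $D$.

For equal types, the identities $GDt=0$, $\bar G-G=-G(\bar A-D)\bar G$ and (7) give

$$(t-G\bar At)-\bar t=-G(\bar A-D)\bar G(\bar A-D)t.$$

Thus (10) is replaced by $\omega\|Z[\bar A]-\bar Z\|\le C\Delta(D)$. For different types this again holds by boundedness.

Define $\mathcal B(x)$ as before, with the additional component $\mathcal A(x)\otimes\bar A$. For $x\in X$, each slack is at least

$$\omega\,\mathcal A(x)\bullet\bar Z+\varphi_0(\mathcal A(x))\,\Delta(D)\ge0.$$

If $\Delta(D)$ is small, the types agree and $G$ is close to $\bar G$, so $\omega$ is bounded away from zero. Hence the slacks at $\bar x$ have a common positive lower bound. Finally, $Z[\bar A]=Z$ when $D=\bar A$, so the converse inclusion follows as in (a). $\square$

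By Corollary 4.3(i), the cone in (a) is not semialgebraic for large $k$, and the dimension in (b) has the optimal order among semialgebraic cones used without auxiliary variables.

## 6. Conclusions

The regularization of [3] uses a cone of dimension $O(k^2)$ that carries $O(k^2)$ real parameters of the problem. Among semialgebraic families, the number of parameters cannot be reduced to $o(k^2)$ without raising the dimension to $\Omega(k^3)$. This is already so for problems with isolated immobile indices and polyhedral feasible sets, and for any number of auxiliary variables.

The lower bounds concern exact descriptions of the feasible set that work for all objectives. They do not apply to approximations, to reformulations for one objective, or to extended dual problems such as those in [20].

We have not determined the worst case over all problems when auxiliary variables are allowed. The least dimension of a single semialgebraic regularizing cone lies between $\Omega(k^3)$ and $O(k^4)$. By Proposition 5.2, a lower bound of higher order would require different examples.
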